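\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Consistency of CART under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression tree is often fitted in one population and used in another, where the covariates have a different distribution. Cai, Klausch and van de Wiel proposed an importance weighted tree for this situation, DA-CART, and stated that it is $L^2$ consistent in the target population when its size $t_n$ satisfies $t_n\to\infty$ and $t_n(\log n)^9/n\to0$. This paper gives a short, self-contained proof. The greedy algorithm is handled by one comparison: a level of CART fits the data at least as well as a single cut made across all cells. The randomness is handled by a union bound over single boxes. No population tree, cellwise impurity bound, risk recursion or covering number is needed. The proof covers estimated and oracle weights, allows unbounded density ratios, and lowers the exponent $9$ to $4$. We state the conditions that the original theorem leaves implicit, and show by examples that none of them can simply be dropped.
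\end{abstract}

\section{Introduction}
\label{sec1}
Classification and regression trees (CART) \citep{breiman1984} predict an outcome by cutting the covariate space into boxes and averaging within each box. They are easy to fit and to read. Their analysis is harder, because the cuts are chosen greedily from the same outcomes that are then averaged.

Covariate shift adds a second difficulty. The tree is trained in a source domain and judged in a target domain, where only covariates have been observed. A common remedy is to give more weight to the source observations that are typical of the target. \citet{coleman2019} use such weights in the splits and leaves of a random forest. \citet{cai2024} combine them with variable selection in their domain adaptive CART (DA-CART), and their Theorem~1 states that DA-CART is consistent in the target domain. For purely random partitions under covariate shift, we refer to \citet{clemens2026}.

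Two routes to the consistency of CART in additive models are known to us. \citet{scornet2015} study a population version of the tree, prove that the empirical cuts approach the population cuts, and conclude that the regression function varies little within a typical cell. They then apply the theory of data-dependent partitions \citep{nobel1996,gyorfi2002} to a truncated estimate, and finally remove the truncation. The argument of \citet{cai2024} imports these results. The second and simpler route is due to \citet{klusowski2024}, and it is the work closest to ours; see also \citet{cattaneo2024} and \citet{zhang2026}. It bounds the impurity gain in each cell from below by averaging over a specially constructed distribution of cuts, combines the cells by Jensen's inequality, and solves a nonlinear recursion for the training error. An empirical process bound for the class of all trees then gives the prediction error. Both routes were developed for unweighted trees.

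In this paper we replace both halves of these arguments. For the training error, we note that among the first $K$ levels some level gains at most a fraction $1/K$ of the total sum of squares. One cut made across all cells cannot gain more. The residual at that level is therefore almost orthogonal to every cut, and hence to any fixed additive step function. For the prediction error, we count single boxes instead of trees, and add two inequalities over the boxes of a partition. The tools are the Cauchy--Schwarz inequality and the exponential form of Markov's inequality.

The ingredients have precedents. Testing a residual against the elements of a dictionary is standard for greedy approximation \citep{barron2008}, and \citet{cattaneo2024} view CART as a local form of such an algorithm. \citet{syrgkanis2020} compare greedy splits with fixed competitors for binary covariates. Choosing a level with small gain is the energy increment argument familiar from weak regularity \citep{frieze1999}. Uniform concentration over boxes was used for trees by \citet{wager2015}, and indexing a set by a few sample points comes from sample compression \citep{floyd1995}. Our contribution is the short proof obtained by combining them.

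Section~\ref{sec2} defines the tree and the sampling model. Section~\ref{sec3} describes DA-CART and states the theorem, and section~\ref{sec4} is a discussion. The entire proof is in appendix~\ref{app1}. It does not depend on appendices~\ref{app2} and~\ref{app3}, which contain examples and extensions.

\section{Classification and regression trees}
\label{sec2}
\subsection{Weighted regression trees}
Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be observations in $[0,1]^p\times\mathbb{R}$ with weights $\omega_i>0$, and let $S\subseteq\{1,\dots,p\}$ be a nonempty set of splitting variables. A split $(j,s)$ divides a cell $C$ into $C_l=\{x\in C:x^{(j)}\le s\}$ and $C_r=C\setminus C_l$. Here $j\in S$, and $s$ lies midway between two consecutive distinct values of the $j$th covariate observed in $C$. CART chooses a split that minimizes
\[
\sum_{X_i\in C_l}\omega_i(Y_i-\bar Y_{C_l})^2+\sum_{X_i\in C_r}\omega_i(Y_i-\bar Y_{C_r})^2,
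\qquad
\bar Y_A=\frac{\sum_{X_i\in A}\omega_iY_i}{\sum_{X_i\in A}\omega_i}.
\]
Ties are broken by any measurable rule. A cell that admits no split is carried to the next level unchanged.

As in \citet{scornet2015}, the tree is grown from $[0,1]^p$ level by level, until it has $t_n$ leaves or no split remains. The prediction on a leaf $A$ is $\bar Y_A$, the weighted least squares fit. We use only two consequences of this rule: there are at most $t_n$ leaves, and the first $K=\lfloor\log_2t_n\rfloor$ levels are completed. A tree stopped at depth $K$ is therefore covered as well.

\subsection{CART model under covariate shift}
The source observations are independent and identically distributed, and $p$ is fixed. The covariates have law $P$ in the source domain and law $Q$ in the target domain. The conditional law of the outcome is common to both, so both have the regression function $m(x)=\E[Y\mid X=x]$. We put $\eps_i=Y_i-m(X_i)$.

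Like \citet{cai2024}, we assume positivity: the density ratio $w=dQ/dP$ exists and $0<w<\infty$. The covariates may be dependent, and they may be discrete or continuous. A sample of target covariates is available and is independent of the source sample.

\section{Domain adaptive CART (DA-CART)}
\label{sec3}
\subsection{Importance weights}
The oracle weights are $\omega_i=w(X_i)$. The estimated weights of \citet{cai2024} are the odds $\hat\pi_i/(1-\hat\pi_i)$, where $\hat\pi_i$ is a fitted probability of belonging to the target domain, truncated to $[0.05,0.95]$. A common factor in the weights does not change the tree. We may thus ignore normalization, and rescale the estimated weights to lie in $[1,361]$.

To treat both cases together, put $v=\min(1,w)$. We call weights \emph{admissible} if they are functions of $X_1,\dots,X_n$ and of auxiliary data independent of the source sample, and
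\begin{equation}\label{eq:adm}
\omega_i\ge v(X_i),\qquad \sup_{n,i}\E\,\omega_i^2<\infty .
\end{equation}
The auxiliary data are the target covariates and any random seeds. Estimated weights computed from a fixed set of covariates are admissible, whatever the classifier and the size of the target sample. Oracle weights are admissible when $\int w^2\,dP<\infty$.

\subsection{DA-CART algorithm}
The algorithm has three steps:
\begin{enumerate}
\item Choose a nonempty set $\hat S$ of variables from the source sample.
\item Compute weights from the source and target values of these variables, or take the oracle weights.
\item Grow the weighted tree with splitting variables $\hat S$.
\end{enumerate}
We write $m_{n,S}$ for the result of steps 2 and 3 with a fixed set $S$. The DA-CART estimate is $m_n=m_{n,\hat S}$. Step 1 may use the outcomes in any way, and the sample is not split between the steps.

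\subsection{Consistency in the target domain}
We work under the following conditions.
\begin{itemize}
\item[(A1)] $m(x)=\sum_{j\in S_0}m_j(x^{(j)})$ with each $m_j$ continuous on $[0,1]$, and there is a $\sigma>0$ such that $\E[e^{a\eps_1}\mid X_1]\le e^{a^2\sigma^2/2}$ for all real $a$.
\item[(A2)] $\int w^2\,dP<\infty$.
\item[(A3)] $\Pr(\hat S\supseteq S_0)\to1$.
\end{itemize}

\noindent\textbf{Theorem 1}: \emph{Assume (A1)--(A3). Let the weights be the estimated weights, the oracle weights, or any others that are admissible for each fixed $S$. If $t_n\to\infty$ and $t_n(\log n)^4/n\to0$, then}
\[
\lim_{n\to\infty}\E\int(m_n-m)^2\,dQ=0 .
\]
\emph{In particular, this holds if $t_n\to\infty$ and $t_n(\log n)^9/n\to0$.}

\medskip
The last sentence is Theorem~1 of \citet{cai2024}. Their statement lists only the conditions on $t_n$, and the others are implicit in their proof.

First, that proof uses normal errors and Proposition~2 of \citet{scornet2015}, which assumes a continuous additive regression function, independent Gaussian noise and uniform covariates. Condition (A1) is weaker. Second, it defines an effective sample size from the variance of the importance weighted loss, and with Gaussian noise this variance is finite only under (A2). Condition (A2) is also the usual one for importance weighting \citep{cortes2010}. Third, it does not analyze step 1, and so treats the relevant variables as retained. Condition (A3) requires this only in the limit, and it holds trivially when step 1 is omitted. Finally, \citet{cai2024} call $t_n$ the depth, but in the bounds they take from \citet{scornet2015} it is the number of leaves, as it is here. Appendix~\ref{app2} shows that the statement becomes false if $t_n$ is read as the depth, or if additivity, (A2) or (A3) is dropped.

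The proof in appendix~\ref{app1} consists of three statements. Statement 1 bounds the training error, Statement 2 gives two inequalities for a single box, and Statement 3 adds them over a partition. We then apply them to the leaf averages of the noise and to the leaf averages of $m$.

\subsection{Extensions of Theorem 1}
\label{subsec3.4}
Each of the following needs only a small change, given in appendix~\ref{app3}.
\begin{enumerate}
\item Theorem 1 holds for best-first growth, which always splits the leaf with the largest gain.
\item Theorem 1 holds if the tree of section~\ref{sec2} is pruned to minimize its weighted mean squared error plus $\alpha_n$ times its number of leaves, for a deterministic sequence $0\le\alpha_n\to0$.
\item If $w$ is bounded, the exponent $4$ can be lowered to $2$.
\item With the estimated weights and without (A2), we still have $m_n(X)-m(X)\to0$ in probability for an independent $X\sim Q$. The convergence is in $L^2$ if the outcome is bounded.
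\end{enumerate}

\section{Discussion}
\label{sec4}
The proof uses the split criterion once, in inequality~\eqref{eq:cut}. It never asks where the cuts fall, how small the cells become, or how many observations a leaf contains. The weights only define an inner product, so the weighted source sample need not be compared with a hypothetical target sample.

Our aim was consistency in fixed dimension. The longer argument of \citet{klusowski2024} gives more in another direction: for unweighted trees it bounds the excess training error at the rate $1/K$, where we obtain $1/\sqrt K$, and it lets the dimension grow with $n$.

Theorem 1 does not require the estimated weights to approach the density ratio. Even constant weights are admissible. Consistency alone therefore cannot explain the gains from weighting that \citet{cai2024} observe. Explaining them calls for a finite-sample comparison of weighted and unweighted trees, which we leave for future work.

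\appendix
\section{Proof of Theorem 1}
\label{app1}
\textbf{Notations}: Until the last paragraph we fix $S$ and write $f=m_{n,S}$. We take $n\ge2p$ large enough that $K=\lfloor\log_2t_n\rfloor\ge1$. Identifying a function with its vector of values at $X_1,\dots,X_n$, put
\[
\ip{u}{u'}=\frac1n\sum_{i=1}^n\omega_iu_iu_i',\qquad
\|u\|^2=\ip uu,\qquad
\rho=\Big(\frac1n\sum_{i=1}^n\omega_i^2\Big)^{1/2}.
\]
By Cauchy--Schwarz, $\|1\|^2\le\rho$ and $\|Y\|^2\le\rho\,(n^{-1}\sum_iY_i^4)^{1/2}$. Hence $\E\rho$ and $\E\|Y\|^2$ are bounded in $n$, by \eqref{eq:adm} and (A1). Weighted averaging over the cells of a partition is the orthogonal projection onto the functions that are constant on those cells. We write $\|u\|_\infty$ for the supremum of $|u|$ on $[0,1]^p$. A \emph{box} is a product of intervals, and a \emph{stump} is a function $h(x)=\ind\{x^{(j)}\le s\}$ with $j\in S$ and $s\in[0,1]$.

\medskip
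\noindent\textbf{Statement 1}: \emph{Let $g=\sum_{l=1}^La_lh_l$ be a linear combination of stumps, and let $V=\sum_l|a_l|$. Then}
\[
\|Y-f\|^2\le\|Y-g\|^2+2V\|Y\|\sqrt{\rho/K}.
\]

\begin{proof}
Let $f_k$ be the fit after $k$ levels, and let $R_k=\|Y-f_k\|^2$. Since $\|Y\|^2\ge R_0\ge\dots\ge R_K\ge\|Y-f\|^2$, some $k<K$ has $R_k-R_{k+1}\le\|Y\|^2/K$.

Let $h$ be a stump and let $a\in\mathbb{R}$. On the observations in a cell of level $k$, the function $f_k+ah$ is either constant or constant on each side of one split. CART makes the best split in every cell, so
\begin{equation}\label{eq:cut}
R_{k+1}\le\|Y-f_k-ah\|^2\le R_k-2a\ip{Y-f_k}{h}+a^2\rho .
\end{equation}
Taking $a=\ip{Y-f_k}{h}/\rho$ gives $|\ip{Y-f_k}{h}|\le\|Y\|\sqrt{\rho/K}$. As $Y-f_k$ is orthogonal to $f_k$,
\[
\|Y-g\|^2\ge R_k-2\ip{Y-f_k}{g-f_k}=R_k-2\ip{Y-f_k}{g}\ge\|Y-f\|^2-2V\|Y\|\sqrt{\rho/K}.\qedhere
\]
\end{proof}

\noindent\textbf{Statement 2}: \emph{Let $\lambda=c\log n$ with $c=c(p,\sigma)$ large enough. On an event $G$ with $\Pr(G^c)\le n^{-2}$, every box $A$ satisfies}
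\begin{equation}\label{eq:box}
\Big(\sum_{X_i\in A}\omega_i\eps_i\Big)^2\le\lambda\sum_{X_i\in A}\omega_i^2,
\qquad
n\int_Av\,dP\le2\sum_{X_i\in A}\omega_i+\lambda .
\end{equation}

\begin{proof}
Extend each interval of $A$, in both directions, up to but excluding the nearest sample coordinate outside it, or to infinity if there is none. This enlarges $A$ and adds no observation. So it suffices to treat open boxes in which each of the $2p$ endpoints is infinite or is the corresponding coordinate of some $X_i$. There are at most $(n+1)^{2p}$ choices of the indices. Fix one, and let $A$ be its box.

Given all covariates and the auxiliary data, $A$ and the weights are fixed, and the $\eps_i$ are independent. By (A1) and Chernoff's bound, the first inequality fails with probability at most $2e^{-\lambda/(2\sigma^2)}$.

For the second, condition only on the at most $2p$ points that define $A$. Put $\mu=\int_Av\,dP\le1$ and $T=\sum_{X_i\in A}v(X_i)\le\sum_{X_i\in A}\omega_i$. The other points are independent with law $P$, and $e^{-z}\le1-z/2$ on $[0,1]$. The conditional mean of $e^{-T}$ is therefore at most $(1-\mu/2)^{n-2p}\le e^{p-n\mu/2}$. By Markov's inequality, $\Pr(n\mu>2T+\lambda)\le e^{p-\lambda/2}$. A union bound over the choices of indices finishes the proof.
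\end{proof}

\noindent\textbf{Statement 3}: \emph{Let $\kappa^2=1+\int w^2\,dP$ and $r=\sqrt{N\lambda/n}$. On $G$, every function $u$ that is constant on each member of a partition of $[0,1]^p$ into at most $N$ boxes satisfies}
\begin{align}
|\ip\eps u|&\le\rho\,r\,\|u\|_\infty,\label{eq:noise}\\
\int u^2\,dQ&\le\kappa\|u\|_\infty\big(2\|u\|+r\|u\|_\infty\big).\label{eq:transfer}
\end{align}

\begin{proof}
The first inequality in \eqref{eq:box} and Cauchy--Schwarz over the boxes give
\[
n|\ip\eps u|\le\|u\|_\infty\sum_A\Big(\lambda\sum_{X_i\in A}\omega_i^2\Big)^{1/2}\le\|u\|_\infty\sqrt{N\lambda n\rho^2},
\]
which is \eqref{eq:noise}. Multiplying the second inequality by the value of $u^2/n$ on $A$ and summing gives $\int u^2v\,dP\le2\|u\|^2+r^2\|u\|_\infty^2$. Since $w^2/v\le w+w^2$, Cauchy--Schwarz yields
\[
\int u^2\,dQ\le\|u\|_\infty\int|u|\,w\,dP\le\kappa\|u\|_\infty\Big(\int u^2v\,dP\Big)^{1/2},
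\]
and \eqref{eq:transfer} follows.
\end{proof}

Now write $f=b+e$, where $b$ and $e$ are the weighted leaf averages of the $m(X_i)$ and of the $\eps_i$. Note that $\|b\|_\infty\le\|m\|_\infty$. Below, $N$ is always a fixed multiple of $t_n$, so the assumption on $t_n$ gives $r\lambda^{3/2}\to0$.

\medskip
\noindent\textbf{The noise part}: On $G$, \eqref{eq:box} gives $\|e\|_\infty\le\sqrt\lambda$, because $\sum\omega_i^2\le(\sum\omega_i)^2$ in each leaf. Then \eqref{eq:noise} with $N=t_n$ gives $\|e\|^2=\ip\eps e\le\rho r\sqrt\lambda$, and \eqref{eq:transfer} gives
\[
\int e^2\,dQ\le2\kappa(\rho\,r\lambda^{3/2})^{1/2}+\kappa r\lambda .
\]
Off $G$ we use $e^2\le\max_i\eps_i^2$ and $\E[\ind_{G^c}\max_i\eps_i^2]\le(n^{-2}\cdot n\E\eps_1^4)^{1/2}$. Hence
\begin{equation}\label{eq:e}
\E\int e^2\,dQ\to0\qquad\text{for every }S.
\end{equation}

\noindent\textbf{The signal part}: Suppose $S\supseteq S_0$, and fix $\delta\in(0,1)$. The $m_j$ are uniformly continuous, so there is a fixed $g$ as in Statement 1 with $\|m-g\|_\infty\le\delta$. Its $L$ stumps cut the leaves into at most $N=2^Lt_n$ boxes, on which $b-g$ and $f-g$ are constant. With $M=2\|m\|_\infty+1$ we have $\|b-g\|_\infty\le M$, and on $G$ we have $\|f-g\|_\infty\le M+\sqrt\lambda$.

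Since $b$ is the projection of $m$, it is at least as close to $m$ as $f$ is. Substituting $Y=m+\eps$ in Statement 1 and using \eqref{eq:noise}, we find on $G$ that
\begin{align*}
\|b-m\|^2\le\|f-m\|^2&\le\|g-m\|^2+2\ip\eps{f-g}+2V\|Y\|\sqrt{\rho/K}\\
&\le\rho\delta^2+2\rho r(M+\sqrt\lambda)+2V\|Y\|\sqrt{\rho/K}.
\end{align*}
The last two terms tend to zero in expectation. Also $\|b-g\|\le\|b-m\|+\delta\sqrt\rho$. Thus $\limsup_n\E[\ind_G\|b-g\|]\le C\delta$, with $C$ independent of $\delta$. We apply \eqref{eq:transfer} to $b-g$ on $G$, and use $|b-g|\le M$ off $G$, to get $\limsup_n\E\int(b-g)^2\,dQ\le2\kappa MC\delta$. As $|g-m|\le\delta$ and $\delta$ is arbitrary,
\begin{equation}\label{eq:b}
\E\int(b-m)^2\,dQ\to0\qquad\text{for every }S\supseteq S_0.
\end{equation}

\noindent\textbf{The selected variables}: Showing the dependence on $S$ again, we have pointwise
\[
(m_n-m)^2\le2\sum_Se_S^2+2\sum_{S\supseteq S_0}(b_S-m)^2+8\|m\|_\infty^2\ind\{\hat S\not\supseteq S_0\}.
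\]
Each sum has fewer than $2^p$ terms. Theorem 1 follows from \eqref{eq:e}, \eqref{eq:b} and (A3).\qed

\section{Inconsistency when a condition is dropped}
\label{app2}
In all four examples the noise is standard normal and independent of the covariates. Except in the third, all variables are retained. In the first three, $Q=P$ and all weights equal one. A split into groups of sizes $n_l$ and $n_r$ then lowers the sum of squares by
\[
D=\frac{n_ln_r}{n_l+n_r}(\bar Y_{C_l}-\bar Y_{C_r})^2 .
\]
By Statement 2, on $G$ the noise changes $\sqrt D$ by at most $2\sqrt\lambda$, for all cells and splits at once.

\medskip
\noindent\textbf{Depth in place of leaves}: Let $P$ be uniform on $[0,1]$ and $m(x)=x$. Grow the tree to depth $t_n=\lfloor n^{4/5}\rfloor$, so that $t_n(\log n)^9/n\to0$. With probability tending to one, $G$ holds and, by the Dvoretzky--Kiefer--Wolfowitz inequality, the $i$th order statistic is within $\sqrt{(\log n)/n}$ of $i/n$ for every $i$. Splitting a cell of $q$ points in the proportions $\theta$ and $1-\theta$ then gives, uniformly,
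\[
\sqrt D=\sqrt{\theta(1-\theta)}\,\frac{q^{3/2}}{2n}+O(\sqrt{\log n}).
\]
For large $n$ and $q\ge n^{3/4}$, the best split thus has $\theta\in[1/3,2/3]$. After $O(\log n)$ levels every cell has fewer than $n^{3/4}$ points, and after at most $n^{3/4}$ further levels every cell has one. The tree is then the nearest neighbor rule. Hence $m_n(X)-m(X)$ converges in law to $N(0,1)$, and the risk does not vanish.

\medskip
\noindent\textbf{Additivity}: Pure interactions are a known obstacle for greedy trees \citep{tan2024}. Let $P$ be uniform on $[0,1]^3$ and $m(x)=(x^{(1)}-\frac12)(x^{(2)}-\frac12)+x^{(3)}$. In a cell $[0,1]^2\times I$, the population value of $D/n$ is zero for every split on the first two variables. It is $\theta(1-\theta)|I|^3/4$ for a split of $I$ in the proportions $\theta$ and $1-\theta$. By the uniform law of large numbers for boxes and the bound on the noise above, $D/n$ converges to these values in probability, uniformly over such cells and their splits.

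By induction, for each fixed $t$ the probability tends to one that the first $t$ splits all use $x^{(3)}$ and have $\theta\in[1/3,2/3]$. The same then holds for some sequence $t_n\to\infty$ with $t_n=O(\log n)$. On this event $m_n$ depends only on $x^{(3)}$, so $\int(m_n-m)^2\,dQ\ge1/144$.

\medskip
\noindent\textbf{Condition (A3)}: \citet{cai2024} suggest retaining variables, in order of importance, until they account for more than $85\%$ of the gain of a preliminary tree. Let $P$ be uniform on $\{0,1\}^2$ and $m(x)=3x^{(1)}+x^{(2)}$. In the full tree, the total gains of the two variables, divided by $n$, tend to $9/4$ and $1/4$. The first share tends to $90\%$, so $\hat S=\{1\}$ with probability tending to one. On this event $\int(m_n-m)^2\,dQ\ge1/4$.

\medskip
\noindent\textbf{Condition (A2)}: This example uses an unfavorable rule for ties, and works for any positive weights. Let $p=2$, $m=0$ and $t_n=\lfloor\sqrt n\rfloor$. Take disjoint nondegenerate intervals $[a_k,b_k]\subset(0,1)$, and let $B_k=[a_k,b_k]\times[1-b_k,1-a_k]$, with lower left corner $z_k$. Put $q_k=2^{k^3}$. Let $P$ spread mass $q_k/n_k$ evenly over $q_k^3$ points of $B_k$ on the line $x^{(1)}+x^{(2)}=1$, give mass $1/(kn_k)$ to $z_k$, and put the remaining mass at the point $(0,1)$. Let $Q$ have the same atoms, with $Q(\{z_k\})=1/(2k^2)$. Positivity holds.

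Choose $n_k$ to increase so fast that, at $n=n_k$, the following hold with probability tending to one. No observation lies at $z_k$ or in any $B_{k'}$ with $k'>k$. At least $q_k/2$ observations lie in $B_k$, and they are distinct. There are fewer than $\log_2t_n$ distinct covariate values in all, so the tree separates them completely.

Let $X_*$ be the observation in $B_k$ with the largest outcome. A split that separates $z_k$ from $X_*$ passes through $B_k$. A split on the other variable then divides the observations in the same way, with $X_*$ on its lower side, and so keeps $z_k$ with $X_*$. Break every such tie in favor of the latter split. Then $m_n(z_k)$ is the maximum of at least $q_k/2$ independent standard normal variables, which exceeds $\sqrt{\log q_k}$ with probability tending to one. On this event $\int m_n^2\,dQ\ge(\log q_k)/(2k^2)\to\infty$.

\section{Proofs of the extensions}
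\label{app3}
Apart from Statement 1, appendix~\ref{app1} uses only that $f$ is the weighted average on each of at most $t_n$ boxes. For the first two extensions it is therefore enough to adapt Statement 1.

\medskip
\noindent\textbf{Best-first growth}: Let $f_k$ now be the fit with $k$ leaves, and let $\Delta_k$ be the decrease in $\|Y-f_k\|^2$ at the next split. Once no split remains, keep the fit unchanged and put $\Delta_k=0$. Splitting all leaves gains at most $k\Delta_k$, so the argument of \eqref{eq:cut} gives $\ip{Y-f_k}{h}^2\le\rho k\Delta_k$. Since $\sum_{k<t_n}\Delta_k\le\|Y\|^2$ and $\sum_{k<t_n}1/k\ge\log t_n$, some $k<t_n$ has $k\Delta_k\le\|Y\|^2/\log t_n$. Statement 1 follows with $\log t_n$ in place of $K$.

\medskip
\noindent\textbf{Pruning}: The weighted mean squared error is $\|Y-f\|^2/\|1\|^2$. Choose integers $K\to\infty$ so slowly that $2^K\le t_n$ and $\alpha_n2^K\to0$. Comparing the pruned tree with the subtree of depth $K$ gives Statement 1 with an extra term $\rho\alpha_n2^K$, which tends to zero in expectation.

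\medskip
\noindent\textbf{Bounded density ratio}: Here $w\le Cv$ for a constant $C$. On $G$, the proof of Statement 3 gives $\int e^2\,dQ\le C(2\|e\|^2+r^2\lambda)\le C(2\rho r\sqrt\lambda+r^2\lambda)$. Both the noise part and the signal part then require only $r\sqrt\lambda\to0$, that is, $t_n(\log n)^2/n\to0$.

\medskip
\noindent\textbf{Positivity alone}: The rescaled estimated weights lie in $[1,361]$, so they are also admissible when the risk is measured under $P$. Theorem 1 gives $\E\int(m_n-m)^2\,dP\to0$. For $X\sim Q$ and any $\eta,a>0$,
\[
\Pr\big(|m_n(X)-m(X)|>\eta\big)\le\frac{a}{\eta^2}\,\E\int(m_n-m)^2\,dP+Q(w>a).
\]
Let $n\to\infty$ and then $a\to\infty$. If the outcome is bounded, so is $m_n-m$, and convergence in $L^2$ follows.

\end{document}
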